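# Estimating the Size of Backtrack Trees Whose Subtrees Are All Bell-Shaped

Claude

*Autonomous unpublished manuscript*

**Abstract.** Knuth observed that the level sizes of backtrack trees tend to form a bell-shaped curve. We ask what this shape is worth to a randomized algorithm that sees a tree only by probing its nodes. Let the tree have height at most $n$ and degrees at most $d$, and suppose that the level sizes of *every* subtree are log-concave up to a known factor $\Gamma$, where $1\le\Gamma\le d^n$. Then $\exp O(\sqrt{n\ln d\,\ln(nd\Gamma)})/\varepsilon^2$ probes suffice to estimate its size with relative error $\varepsilon$. For large $n$, $\exp\Omega(\sqrt{n\ln d\,\ln(d\Gamma)})$ probes are necessary in the worst case, even to come within a factor $d^{n/10}$. The exponents agree up to a constant factor when $d\Gamma$ is at least a fixed positive power of $n$. If only the whole tree is assumed to have log-concave level sizes, exponentially many probes are needed.

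---

Knuth's method [9] predicts the size of a backtrack tree from a few random walks. Among his reasons for distrusting it was a mismatch between two curves. The logarithm of the true number of nodes on level $k$ usually rises and falls like a bell, while the estimate from a single walk climbs until it suddenly vanishes. The method makes no use of the bell, and it is natural to ask how much better a method could do if it did.

Some assumption is needed, since Stockmeyer [14] showed that general trees require exponentially many probes. Knuth's walk has been improved by following several branches at once (see Purdom [10], Chen [5], Aldous and Vazirani [2], Vaisman and Kroese [15], and the recent account by Rote [11]). The guarantees for such methods depend on a measure of imbalance, a good heuristic, or a random model of the tree. Sinclair and Jerrum [13] obtain polynomial time when rough sizes of all subtrees are supplied. The closest result I know that uses shape alone is Barvinok's [4]: if the polynomial with the level sizes as coefficients has only real roots, bounded away from zero, the total can be extrapolated from the top levels. Log-concavity allows no such extrapolation, because it survives cutting the tree off at any level.

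We shall assume that every subtree has log-concave level sizes, exactly or approximately. This is more than Knuth asserted, but his observation about the whole tree turns out to be insufficient. Under exact log-concavity, with height $n$ and degree bound $d\ge n^\gamma$ for a fixed $\gamma>0$, the number of probes needed to estimate the size within a factor 2 is

$$d^{\Theta(\sqrt n)},$$

in place of $d^{\Theta(n)}$. For binary trees it is $\exp(n^{1/2+o(1)})$; here our bounds on the exponent differ by a factor of order $\sqrt{\ln n}$. I know of no earlier subexponential algorithm, or superpolynomial lower bound, for these classes of trees.

Section 1 gives examples and Section 2 formulates the problem. Sections 3 and 4 present the algorithm. Section 5 constructs the trees that limit further improvement. Section 6 shows that two weaker hypotheses do not suffice, and that the usual methods remain exponential even under ours. Section 7 says what is left open.

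## 1. Some bell-shaped trees.

The *profile* of a node is the sequence of level sizes of its subtree. A nonnegative sequence is *log-concave* if $x_{j-1}x_{j+1}\le x_j^2$ and no zero is followed by a positive term. It then satisfies $x_{j-h}x_{j+h}\le x_j^2$ for all $h$. Finite sequences are continued by zeros.

Suppose we list the matchings of a graph by adding edges in increasing order. Each subtree lists the matchings of a subgraph, so every profile is log-concave, by the theorem of Heilmann and Lieb [7]. The same holds for the independent sets of a matroid, by [1]. These families have polynomial approximation schemes [8, 3], which use much more than the shape of the tree.

For an example with no such structure, take the sequence $1,2,4,6,7,5$ and fill the levels of a binary tree from the left. The children of the root have profiles $1,2,4,7,5$ and $1,2,2$, which are again log-concave. This always happens.

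**Lemma 1.** *Let $x_0=1,x_1,x_2,\dots$ be a finite log-concave sequence of integers with $x_1\le d$. There is a tree with these level sizes and degrees at most $d$ in which every profile is log-concave.*

*Proof.* Number the nodes of level $k$ from $0$ to $x_k-1$, and let the parent of node $i$ be node $\lfloor i/d\rfloor$ of the previous level. This is possible because $x_{k+1}\le dx_k$. Node $i$ of level $k$ has profile

$$d^j\min\bigl(1,(y_j-i)_+\bigr),\qquad y_j=x_{k+j}/d^j .$$

The sequence $y_j$ is nonincreasing and log-concave. If $y_{j+1}>i$, then

$$(y_{j-1}-i)(y_{j+1}-i)\le\bigl(\sqrt{y_{j-1}y_{j+1}}-i\bigr)^2\le(y_j-i)^2 .$$

Thus $(y_j-i)_+$ is log-concave. Taking the minimum with 1 and multiplying by $d^j$ preserve this property. ∎

We call this the *packed tree* of the sequence.

## 2. The general problem.

Let $n\ge1$ and $d\ge2$. A tree $T$ is a nonempty set of sequences over $\{1,\dots,d\}$, of length at most $n$, closed under taking prefixes. A *probe* of a sequence tells whether it belongs to $T$ and lists its children. This corresponds to computing the successors of one node in a backtrack program. Our algorithm probes only the root and children of nodes already probed, but the lower bound allows arbitrary probes.

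Write $|v|$ for the level of $v$, and $N_k(v)$ for the number of nodes on level $k$ in the subtree at $v$. At the root we write $N_k$.

Real trees are seldom exactly log-concave. Knuth's Instant Insanity tree has profile $1,3,10,13,1$, and $3^2<1\cdot10$. We therefore say that $T$ is *$\Gamma$-bell-shaped* if

$$N_{j-h}(v)\,N_{j+h}(v)\le\Gamma\,N_j(v)^2\qquad(v\in T,\ h\ge1,\ j\ge|v|+h).\tag{1}$$

For $\Gamma=1$ this says that every profile is log-concave. For $\Gamma=d^n$ it holds in every tree, since $N_{j-h}(v)\le d^{j-h}$ and $N_{j+h}(v)\le d^hN_j(v)$. We assume throughout that $1\le\Gamma\le d^n$, and that algorithms are given $n$, $d$ and $\Gamma$.

Let $Q(n,d,\Gamma)$ be the least $q$ such that some randomized algorithm, making at most $q$ probes, estimates $|T|$ within a factor 2 with probability at least $2/3$ on every $\Gamma$-bell-shaped tree.

## 3. Sampling with advice.

The idea is to estimate level $k$ with the help of estimates for an earlier level $k-h$. Such a recursion would normally be very expensive. Here two facts offset each other. A subtree that grows quickly is cheap to measure. A subtree that grows slowly is expensive to measure, but by (1) it cannot speed up much later, so it can be sampled sparsely.

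Fix an integer $h\ge1$ and put $D=d^h$. A *question* is a triple $(v,k,t)$, where $v\in T$, $|v|\le k\le n$, and $t\ge1$ is a real number called the *budget*. Two kinds of answer are *correct*:

* a number $B$ with $N_k(v)\le B\le3N_k(v)$;
* the word "slow", provided that $|v|\le k-h$ and $tN_k(v)\le DN_{k-h}(v)$.

When $k$ is understood, we write

$$a(w)=N_k(w),\qquad b(w)=N_{k-h}(w).$$

Note that $a(w)\le Db(w)$. In this section and the next, $T$ is $\Gamma$-bell-shaped. The hypothesis is used only through the following lemma.

**Lemma 2.** *If "slow" is a correct answer to $(w,k-h,t)$, then $t\,a(w)\le\Gamma D\,b(w)$.*

*Proof.* We may assume $a(w)>0$, so that $b(w)>0$. The answer says that $t\,b(w)\le DN_{k-2h}(w)$. Hence (1) gives $t\,a(w)b(w)\le D\,a(w)N_{k-2h}(w)\le\Gamma D\,b(w)^2$. ∎

**Algorithm S** estimates $a(v)$, where $|v|<k-2h$. It is given a positive estimate $B_0$ of $b(v)$, a parameter $K\ge1$, and an adviser who answers questions. It keeps a stack of triples $(w,W,B)$, where $W$ is the *weight* of $w$ and $B$ estimates $b$ at the parent of $w$. Step S3 is the classical device of Russian roulette [6].

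**Step S1.** [Start.] Set $X\leftarrow0$. Put $(w,1,B_0)$ on the stack for each child $w$ of $v$.

**Step S2.** [Take a node.] If the stack is empty, stop with the estimate $X$. Otherwise remove a triple $(w,W,B)$ and set $t\leftarrow1$.

**Step S3.** [Bet.] Set $W'\leftarrow\max\bigl(W,\ tB_0/(KB)\bigr)$. With probability $1-W/W'$, discard $w$ and go to S2. Otherwise set $W\leftarrow W'$.

**Step S4.** [Ask.] Ask the question $(w,k-h,t)$. If the answer is "slow", set $t\leftarrow2t$ and go to S3. Otherwise call the answer $B'$.

**Step S5.** [Descend.] If $|w|=k-2h$, find $a(w)$ by exhaustive search and add $Wa(w)$ to $X$. If $|w|<k-2h$ and $B'>0$, put $(w',W,B')$ on the stack for each child $w'$ of $w$. Go to S2.

**Lemma 3.** *Suppose that $b(v)\le B_0\le3b(v)$, that all answers are correct, and that "slow" is never the answer when $t\ge2d^n$. The answers may otherwise depend in any way on the past. Then*

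$$E(X)=a(v),\qquad \operatorname{var}(X)\le 2n\Gamma DB_0\,a(v)/K,\tag{2}$$

*and the expected sum of the budgets of all questions is at most $9n^2d^2K$.*

*Proof.* At each node, $t$ takes at most $n\log_2d+3\le3nd$ values, so the number of steps is bounded.

Let $W_w$ be the weight with which $w$ reaches S5, or 0 if it never does, and put $W_v=1$. Follow the weight that is passed along the path from $v$ to $w$, regarding it as 0 once the path is abandoned. It starts at 1 and changes by fair bets. The only exception is that an answer $B'=0$ may reduce it to 0, and this cannot happen when $a(w)>0$. So the weight is a nonnegative supermartingale, and $E(W_w)=1$ when $a(w)>0$.

Now consider $X+\sum Wa(w)$, summed over the stack and the node in hand. This quantity starts at $a(v)$, ends at $X$, and changes only by the fair bets of S3. Therefore $E(X)=a(v)$. The conditional variance of a bet at $w$ is $a(w)^2$ times the expected increase in the square of the weight. Adding over all bets gives

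$$\operatorname{var}(X)=\sum_w a(w)^2\,E\bigl(W_w^2-W_u^2\bigr),\tag{3}$$

where $u$ is the parent of $w$, and $w$ runs over the proper descendants of $v$ with $|w|\le k-2h$ and $a(w)>0$.

Whenever S3 is executed at $w$, either $t=1$ or the budget $t/2$ has just received the answer "slow". By Lemma 2, in both cases

$$t\,a(w)\le2\Gamma D\,b(w)\le2\Gamma D\,b(u)\le 2\Gamma DB .$$

If $W_w>W_u$, then $W_w=tB_0/(KB)$ for one such $t$. It follows that

$$W_w^2-W_u^2\le W_w\cdot\frac{2\Gamma DB_0}{K\,a(w)}$$

in all cases. Thus the term of (3) for $w$ is at most $2\Gamma DB_0a(w)/K$. The numbers $a(w)$ sum to $a(v)$ on each level, which proves (2).

Finally, the question $(w,k-h,t)$ is asked only if $b(u)>0$ and the weight has reached

$$\frac{tB_0}{KB}\ge\frac{t\,b(v)}{3K\,b(u)} .$$

By the maximal inequality for nonnegative supermartingales, this has probability at most $3Kb(u)/(t\,b(v))$. So the question contributes at most $3Kb(u)/b(v)$ to the expected total budget. There are at most $3nd$ values of $t$ and $d$ children of $u$, and $\sum_ub(u)\le n\,b(v)$. ∎

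The important point is that the bound on the total budget contains no factor $D$.

## 4. Supplying the advice.

Algorithm S can serve as its own adviser. Put

$$K^*=2000\,n\Gamma d^n,\qquad\delta=\frac1{900\,n^2d^2K^*},$$

and let $m$ be the least odd integer exceeding $13\ln(n/\delta)$. A *limited run* of Algorithm S is one that stops, with $X=0$, if the next question would raise the total budget above $90n^2d^2K$. Its questions are answered by independent calls of the following procedure.

**Algorithm A** answers the question $(v,k,t)$.

**Step A1.** [Easy case?] If $k-|v|\le2h$ or $t\ge2d^n$, find $N_k(v)$ by exhaustive search and return it.

**Step A2.** [Look at an earlier level.] Answer $(v,k-h,\Gamma t)$ recursively. If the result is "slow" or 0, return that result. Otherwise call it $B_0$.

**Step A3.** [Sample.] Set $K\leftarrow1000n\Gamma t$. Let $X$ be the median of $m$ independent limited runs of Algorithm S.

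**Step A4.** [Decide.] Set $\theta\leftarrow DB_0/(3t)$. Return "slow" if $X\le3\theta/4$, and return $2X$ otherwise.

**Lemma 4.** *There is an absolute constant $C_1$ with the following property. If $k-|v|\le jh$, where $1\le j\le n$, then Algorithm A is correct with probability at least $1-j\delta/n$, and it makes at most $M_jt$ probes, where $M_j=2D^2(nd\Gamma)^{C_1j}$.*

*Proof.* Step A1 is exact and makes at most $\max(2D^2,t)$ probes. This covers $j\le2$. For larger $j$ we use induction, which applies to every recursive call with $j-1$ in place of $j$.

Suppose that the answer obtained in A2 is correct. If it is 0 or "slow", our answer is also correct, in the latter case by Lemma 2. Otherwise we reach A3 with $b(v)\le B_0\le3b(v)$ and $K\le K^*$. Write $a=a(v)$.

Compare a limited run with an *ideal run*, which uses the same random choices, has no limit, and has every incorrect answer replaced by the exact count. Lemma 3 applies to the ideal run, whose variance is at most $6\theta a/1000$. Each of the following events has probability at most $0.1$:

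* Its estimate differs from $a$ by more than $\max(a,\theta)/4$ (by Chebyshev's inequality).
* Its total budget exceeds $90n^2d^2K$ (by Markov's inequality).
* One of its first $90n^2d^2K$ answers has to be replaced (by the choice of $\delta$).

Every budget is at least 1, so the two runs coincide if the last two events do not occur. Each limited run therefore satisfies

$$|X-a|\le\max(a,\theta)/4\tag{4}$$

with probability at least $0.7$. By Hoeffding's inequality, the median violates (4) with probability at most $e^{-0.08m}\le\delta/n$.

Assume (4) for the median. If $X\le3\theta/4$, then $a\le\theta\le Db(v)/t$, and "slow" is correct. If $X>3\theta/4$, then $a>\theta/2$. In that case $|X-a|\le a/2$, so $a\le2X\le3a$. Including the chance of an error in A2, the probability of failure is at most $j\delta/n$.

A limited run spends one probe in S1, at most $M_{j-1}$ probes per unit of budget in S4, and at most $2D^2\le M_{j-1}$ probes per question in S5. This is at most $200n^2d^2KM_{j-1}$ in all. The whole call thus makes at most

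$$\bigl(\Gamma+2\cdot10^5\,m\,n^3d^2\,\Gamma\bigr)M_{j-1}\,t$$

probes. Since $m=O(n\ln d)$ and $nd\Gamma\ge2$, the first factor is at most $(nd\Gamma)^{C_1}$ for a suitable $C_1$. ∎

**Theorem 1.** *There is an absolute constant $C$ and a randomized algorithm that, for $0<\varepsilon<1$ and every $\Gamma$-bell-shaped tree, estimates $|T|$ with relative error at most $\varepsilon$, with probability at least $2/3$. It makes at most*

$$\varepsilon^{-2}\exp\Bigl(C\sqrt{n\ln d\,\ln(nd\Gamma)}\Bigr)$$

*probes.*

*Proof.* Put $\eta=\varepsilon/(n+1)$ and $K=60n\Gamma D/\eta^2$. If $K>K^*$, search the whole tree, using at most $2d^n\le K$ probes. Otherwise we estimate each $N_k$ with error at most $\eta|T|$.

The levels $k\le2h$ are counted exactly. For $k>2h$, apply Algorithm A to $(\text{root},k-h,\Gamma D/\eta)$. If it returns "slow" or 0, use the estimate 0. When that answer is correct, Lemma 2 gives $N_k\le\eta N_{k-h}\le\eta|T|$.

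If it returns a positive number $B_0$, make a limited run with parameter $K$. When $B_0$ is correct, the ideal run has variance at most $\eta^2N_kN_{k-h}/10\le\eta^2|T|^2/10$. As in Lemma 4, the error exceeds $\eta|T|$ with probability at most $\delta+0.3<1/3$. Take the median of $O(\ln(n+1))$ repetitions for each level, and add the results.

By Lemma 4, the total number of probes is at most

$$\varepsilon^{-2}\,d^{3h}\,(nd\Gamma)^{O(n/h+1)}.$$

Let $\lambda=\sqrt{n\ln d\,\ln(nd\Gamma)}$ and choose $h=\lceil\lambda/\ln d\rceil$. Then $h\ln d\le2\lambda$ and $(n/h)\ln(nd\Gamma)\le\lambda$. Also $\ln(nd\Gamma)\le3n\ln d$, so $\ln(nd\Gamma)\le2\lambda$. The bound follows. ∎

The number of arithmetic operations obeys a bound of the same form, and the number of quantities stored at any time is polynomial in $n$ and $d$.

Knuth also allows a cost at each node. Suppose that probes reveal costs lying between 1 and a known bound $c_{\max}$. In the outermost runs, let S5 add up the costs on level $k$ instead of counting nodes. Each term of (3) grows by a factor of at most $c_{\max}^2$. Dividing $\eta$ by $c_{\max}$ therefore gives Theorem 1 for the total cost, with the bound multiplied by $c_{\max}^2$.

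## 5. A lower bound.

The recursion above has depth of order $\sqrt n$ when $\Gamma=1$ and $d\ge n$, and it pays a power of $d$ at each stage. We shall now build trees that force such a payment on every algorithm.

**Theorem 2.** *There is an absolute constant $c>0$ such that the following holds for $n\ge2000$, $d\ge2$ and $1\le\Gamma\le d^n$. Suppose that a randomized algorithm makes at most $q$ probes and estimates the size of every $\Gamma$-bell-shaped tree within a factor $d^{n/10}$, with probability at least $2/3$. Then*

$$q\ge\tfrac13\exp\Bigl(c\sqrt{n\ln d\,\ln(d\Gamma)}\Bigr).$$

We cannot simply hide one large subtree among many small ones, because the profiles of its ancestors would turn sharply upward when it took over. Instead we shall let it outlive its competitors one group at a time. The proof has three parts: a search game, a family of profiles, and the tree that joins them.

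**The game.** Take a complete $\Delta$-ary tree of height $R$, where $\Delta\ge2$. Call its nodes *stations*. The leaves have *rank* 0 and the root has rank $R$. Each station of positive rank marks one of its children, uniformly and independently. The *class* of a leaf is the largest $\ell\le R$ such that its ancestors of ranks $0,\dots,\ell-1$ are all marked, the leaf being its own ancestor of rank 0. Exactly one leaf has class $R$.

A player inspects leaves one at a time and learns their classes. He wins and stops when he inspects the leaf of class $R$, and he may give up earlier. The following induction on expected cost is in the style of Saks and Wigderson [12].

**Lemma 5.** *If a randomized player makes $Z$ inspections, his probability of winning is at most $\rho^RE(Z)$, where $\rho=2/(\Delta+1)$.*

*Proof.* This is clear for $R=0$. Let $R\ge1$. For each child $i$ of the root, call the leaf reached from $i$ by following marks its *key*. The key has class $R$ or $R-1$, according as $i$ is marked or not. The other classes below $i$ depend only on the marks below $i$.

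Fix all marks except those strictly below $i$. The inspections below $i$, up to the discovery of its key, then form a strategy for the game of height $R-1$. Apply the induction hypothesis, average over the fixed marks, and sum over $i$. If $Y$ is the number of distinct keys inspected, we get $E(Y)\le\rho^{R-1}E(Z)$.

Next fix the player's random choices and all marks except the one chosen by the root. Suppose that he would inspect $r$ distinct keys if each were reported to have class $R-1$. The actual play follows this one until he wins. So he wins with probability $r/\Delta$, while the mean of $Y$ is

$$\frac{(1+\dots+r)+(\Delta-r)r}{\Delta}=\frac r\Delta\Bigl(\Delta-\frac{r-1}2\Bigr)\ge\frac r\Delta\cdot\frac{\Delta+1}2 .$$

Hence the probability of winning is at most $\rho E(Y)$. ∎

**The profiles.** Put

$$s=\min\Bigl(1+\bigl\lfloor\tfrac12\log_d\Gamma\bigr\rfloor,\ \lfloor n/2000\rfloor\Bigr),\qquad \Delta=d^s,$$

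$$H=\bigl\lceil4\sqrt{sn}\bigr\rceil,\qquad R=\bigl\lfloor\sqrt{n/s}\,/44\bigr\rfloor .$$

When $\Gamma=1$ we have $s=1$ and $\Delta=d$. In all cases $R\ge1$ and $178s\le H\le5\sqrt{sn}$, and

$$n_0:=sR+(R+1)H\le11R\sqrt{sn}\le n/4 .\tag{5}$$

All our profiles will follow a common curve that bends gently downward. Let $\kappa=(\ln d)/n$ and

$$G(x)=\exp\bigl(x\ln d-\tfrac12\kappa(x-H)_+^2\bigr),\qquad0\le x\le n .$$

This function is increasing, and $G(x)\ge d^{x/2}$.

Each class below $R$ will fade out during its own interval of $H$ levels. Put $L=\ln\Delta$ and $g(u)=L\cos^2\bigl(\pi u/(2H)\bigr)$. Define $f_R=1$, and for $0\le\ell<R$ define

$$f_\ell(x)=\begin{cases}1,&x\le(\ell+1)H,\\[2pt] (e^{g(u)}-1)/(\Delta-1),&x=(\ell+1)H+u,\quad 0\le u\le H,\\[2pt] 0,&x\ge(\ell+2)H .\end{cases}$$

Then $f_0\le f_1\le\dots\le f_R$. For integers $0\le j\le n-sR$ and $0\le y\le z\le R$, let

$$U_\ell(j)=\lfloor G(j)f_\ell(j)\rfloor,\qquad P_{y,z}(j)=U_z(j)+\sum_{0\le\ell<y}(\Delta-1)\Delta^{y-1-\ell}\,U_\ell(j).\tag{6}$$

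**Lemma 6.** *Each sequence $P_{y,z}$ is log-concave, and $P_{y,z}(j)=\Delta^yd^j$ for $j\le H$. In particular $U_z=P_{0,z}$ is log-concave.*

*Proof.* The formula for $j\le H$ is immediate, and it settles log-concavity at the indices $j<H$.

We first bound the curvature caused by fading. On $[0,H]$ we have

$$g'^2=\frac{\pi^2}{H^2}\,g(L-g),\qquad g''=\frac{\pi^2}{H^2}\Bigl(\frac L2-g\Bigr)\le\frac{\pi^2(L-g)}{2H^2}\le\frac{\pi^2L}{2H^2}\le\frac\kappa3 .$$

Consequently, on $[0,H)$,

$$\bigl(\ln(e^g-1)\bigr)''=\frac{e^g\bigl((e^g-1)g''-g'^2\bigr)}{(e^g-1)^2}\le\frac{\pi^2(L-g)}{2H^2}\cdot\frac{e^g(e^g-1-2g)}{(e^g-1)^2}\le\frac\kappa3 .$$

Here the second factor is at most 1 because $e^g(1-2g)\le1$.

Now let

$$\varphi=f_z+\sum_{\ell<y}(\Delta-1)\Delta^{y-1-\ell}f_\ell .$$

We have $\varphi=\Delta^y$ on $[0,H]$, and $\varphi=f_z$ from $(y+1)H$ onward. In between, for $\ell<y$ and $0\le u\le H$, the sum collapses to

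$$\varphi\bigl((\ell+1)H+u\bigr)=\Delta^{y-1-\ell}e^{g(u)} .$$

Since $g'(0)=g'(H)=0$, the function $\ln\varphi$ is continuously differentiable on the initial interval where $\varphi>0$. Its second derivative is at most $\kappa/3$ on each piece.

Put $F=G\varphi$. Where $F>0$, the piecewise second derivative of $\ln F$ is 0 to the left of $H$ and at most $-2\kappa/3$ to the right. The second difference of $\ln F$ at $j$ equals $\int_{-1}^1(1-|u|)(\ln F)''(j+u)\,du$. Therefore

$$F(j-1)F(j+1)\le e^{-\kappa/3}F(j)^2\qquad(H\le j<n-sR),\tag{7}$$

the case $F(j+1)=0$ being trivial.

It remains to check the rounding. At an integer $j$, a nonzero value of $f_\ell$ is at least

$$\frac{g(H-1)}\Delta=\frac{L\sin^2(\pi/(2H))}\Delta\ge\frac1{2H^2\Delta}.$$

For $j\ge H$, a nonzero value of $G(j)f_\ell(j)$ is thus at least

$$d^{H-s}/(2H^2)\ge2^{H/2}/(2H^2)\ge H^2,$$

because $H\ge178s$. Hence $(1-H^{-2})F(j)\le P_{y,z}(j)\le F(j)$. Since $n\le H^2/16$, we have $\kappa/3\ge3/H^2$, and so $e^{-\kappa/3}\le(1-H^{-2})^2$. Now (7) shows that $P_{y,z}$ is log-concave. ∎

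**The tree.** *Proof of Theorem 2.* Begin with a complete $d$-ary tree of height $sR$. Its nodes on levels $0,s,2s,\dots,sR$ serve as the stations of the game, and we mark them at random. At each station of rank 0 and class $\ell$, attach the packed tree of $U_\ell$. Call the result $T_1$. Let $T_0$ be $T_1$ with all levels after $n_0$ removed.

We claim that both trees are $\Gamma$-bell-shaped for every marking. Truncation preserves (1), so we need only consider the three kinds of node in $T_1$.

* A node in a packed tree has a log-concave profile, by Lemma 1.

* Below a station of rank $y$, the number of rank 0 stations of class $\ell$ is $(\Delta-1)\Delta^{y-1-\ell}$ for each $\ell<y$. There is one more, of some class $z\ge y$. The station's profile is therefore $1,d,d^2,\dots$ down to level $sR$, and $P_{y,z}$ from that level on. This is log-concave by Lemma 6.

* Any other node has $p\le d^{s-1}$ descendants on the next level of stations, of which at most one is marked. The unmarked ones have equal profiles, and a marked one has a profile that is termwise at least as large. Let $\Phi$ be the profile the node would have if all $p$ stations had the largest of these profiles. Then $\Phi$ is log-concave, and the true profile lies between $\Phi/p$ and $\Phi$. So (1) holds with the constant $p^2\le d^{2(s-1)}\le\Gamma$.

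By (5), $|T_0|\le2d^{n/4}$. On the other hand $|T_1|\ge\lfloor d^{(n-sR)/2}\rfloor$, and $sR\le n/1000$. Thus $|T_1|>d^{n/5}|T_0|$, and no estimate is acceptable for both trees.

Run the algorithm on $T_0$ and $T_1$ with the same random choices. With probability at least $1/3$ it succeeds on both, and then its outputs differ. Every class below $R$ has died out by level $n_0$, so the trees differ only below the station of class $R$. With probability at least $1/3$, then, the run on $T_1$ probes that station or a sequence extending it.

A player of the game can simulate this run until he wins. A probe of length less than $sR$ needs no inspection. Any other probe is answered by inspecting its prefix of length $sR$. Lemma 5 gives

$$q\ge\tfrac13\Bigl(\frac{\Delta+1}2\Bigr)^R\ge\tfrac13\,d^{sR/2}.$$

Finally, $sR\ge\sqrt{sn}/88$ and $s\ge\log_d(d\Gamma)/8000$. ∎

**Corollary.** *Fix $\gamma>0$. For all sufficiently large $n$, and all $d\ge2$ and $1\le\Gamma\le d^n$ with $d\Gamma\ge n^\gamma$,*

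$$\ln Q(n,d,\Gamma)=\Theta\Bigl(\sqrt{n\ln d\,\ln(d\Gamma)}\Bigr),$$

*with constants depending only on $\gamma$.*

*Proof.* In this range $\ln(nd\Gamma)\le(1+1/\gamma)\ln(d\Gamma)$. Apply Theorem 1 with $\varepsilon=1/2$, and Theorem 2. ∎

For example, $Q(n,n,1)=n^{\Theta(\sqrt n)}$ and $Q(n,2,n)=\exp\Theta(\sqrt{n\ln n})$. At $\Gamma=d^n$ we recover the familiar $d^{\Theta(n)}$ for unrestricted trees.

## 6. Three warnings.

In each of the following examples, two trees differ in size by a factor greater than 4, and they differ only below one hidden node. As in the proof of Theorem 2, an algorithm that estimates within a factor 2 must probe at or below that node with probability at least $1/3$. Let $r\ge3$ be an integer.

*It is not enough for the whole tree to be log-concave.* Let $d=4$ and $n=4r+2$, and give the root two children. Below the first, put a complete binary tree reaching level $r+1$. Of its $2^r$ nodes on that level, all are terminal except a random one. That node carries a complete 4-ary tree reaching level $2r+2$.

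Below the second child, put a fixed tree with $2^{k-1}$ nodes on level $k$ for $1\le k\le r+1$, and $2^{r+1+i}-4^i$ nodes on level $r+1+i$ for $1\le i\le r$. Each of these numbers is at most four times the preceding one, so such a tree exists.

Now $N_k=2^k$ for all $k\le2r+2$. We may stop there, or continue with complete binary trees to level $n$. Either way the root has a log-concave profile, yet at least $2^r/3$ probes are needed.

*It is not enough for every profile to be unimodal.* Let $d=2$ and $n=4r$. Take a complete binary tree to level $r$, and extend each node of that level by a path to level $n$. For the second tree, replace one random path by a complete binary tree. Every profile is nondecreasing through level $n$, and again $2^r/3$ probes are needed. This is the usual hidden-subtree argument (cf. [14]).

*It is not enough to move downward.* Let $d=4$ and $n=8r$. Take the packed tree with $N_k=4^k$ for $k\le4r$ and $N_{4r+i}=4^{4r}2^i$ for $i\le4r$. Permute its $4^r$ subtrees on level $r$ at random. This tree and its truncation at level $6r$ are both 1-bell-shaped. All $4^{5r}$ nodes on level $6r$ lie below a single node of level $r$, and the two sizes differ by a factor of at least $4^r/2$.

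Consider an algorithm that reaches nodes only through their parents, and that probes no new node of level $r$ after its first probe on level $4r$. Probes above level $4r$ reveal nothing, so its choices on level $r$ are independent of the permutation. It therefore needs at least $4^r/3=2^{n/4}/3$ probes.

This applies to Knuth's walk, with collapsing or with any bias computed by looking fewer than $3r$ levels ahead. It also applies to any fixed number of independent walks, and to populations of walks that advance level by level with the same lookahead. Algorithm S escapes the example because its adviser goes far down the tree before the choices near the root are finished.

## 7. What remains.

The constants in Theorem 1 are large, and I have made no experiments. Nor do I know how small $\Gamma$ is for trees such as that of the uncrossed knight's tours in [9]. The lower bound concerns methods that learn about the tree by probing it, so knowledge of the underlying problem may do better, as it does for matchings.

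One gap remains in the bounds. When $d\Gamma=n^{o(1)}$, the exponents in Theorems 1 and 2 differ by an unbounded factor, of order at most $\sqrt{\ln n}$. In the simplest case we have shown only that $\ln Q(n,2,1)$ lies between constant multiples of $\sqrt n$ and $\sqrt{n\ln n}$. The upper value is the correct order for $Q(n,2,n)$, so any method that improves on it must fail for some trees that satisfy (1) only with $\Gamma=n$.

## References

[1] K. Adiprasito, J. Huh, and E. Katz, "Hodge theory for combinatorial geometries," *Ann. of Math.* 188 (2018), 381–452.

[2] D. Aldous and U. Vazirani, "'Go with the winners' algorithms," *Proc. 35th FOCS* (1994), 492–501.

[3] N. Anari, K. Liu, S. Oveis Gharan, and C. Vinzant, "Log-concave polynomials II: High-dimensional walks and an FPRAS for counting bases of a matroid," *Proc. 51st STOC* (2019), 1–12.

[4] A. Barvinok, "Approximating real-rooted and stable polynomials, with combinatorial applications," arXiv:1806.07404 (2018).

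[5] P. C. Chen, "Heuristic sampling: A method for predicting the performance of tree searching programs," *SIAM J. Comput.* 21 (1992), 295–315.

[6] J. M. Hammersley and D. C. Handscomb, *Monte Carlo Methods* (London: Methuen, 1964).

[7] O. J. Heilmann and E. H. Lieb, "Theory of monomer-dimer systems," *Comm. Math. Phys.* 25 (1972), 190–232.

[8] M. Jerrum and A. Sinclair, "Approximating the permanent," *SIAM J. Comput.* 18 (1989), 1149–1178.

[9] D. E. Knuth, "Estimating the efficiency of backtrack programs," *Math. Comp.* 29 (1975), 121–136.

[10] P. W. Purdom, "Tree size by partial backtracking," *SIAM J. Comput.* 7 (1978), 481–491.

[11] G. Rote, "Estimating the number of nodes and paths in a DAG by following a random path," arXiv:2610.38586 (2026).

[12] M. Saks and A. Wigderson, "Probabilistic Boolean decision trees and the complexity of evaluating game trees," *Proc. 27th FOCS* (1986), 29–38.

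[13] A. Sinclair and M. Jerrum, "Approximate counting, uniform generation and rapidly mixing Markov chains," *Inform. and Comput.* 82 (1989), 93–133.

[14] L. Stockmeyer, "On approximation algorithms for #P," *SIAM J. Comput.* 14 (1985), 849–861.

[15] R. Vaisman and D. P. Kroese, "Stochastic enumeration method for counting trees," *Methodol. Comput. Appl. Probab.* 19 (2017), 31–73.
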